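# ONLINE LEARNING UNDER DELAYED ADVERSARIAL CORRUPTIONS: THE DIAMETER IS THE THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When each reward in a Markov Decision Process (MDP) is replaced by an arbitrary value with probability $\epsilon$, regret of order $\epsilon T$ is unavoidable. This lower bound uses an adversary who knows where the agent is. We ask how recent that knowledge must be, and show that the answer is exactly the diameter $D$ of the MDP. If the adversary sees the history with a delay of $D$ steps, an efficient algorithm has regret $\tilde O(T^{2/3})$ for every $\epsilon<1$, without knowing the transitions. With a delay of $D-1$ steps the full $\Omega(\epsilon T)$ penalty can be forced, and no delay, however long, improves the exponent $2/3$. We also determine the minimax rate for each individual MDP and each finite delay.

## 1 INTRODUCTION

Robust online learning asks for small regret on the true rewards when some of the observed rewards are false. Anonymous (n.d.) studies this problem in Huber's contamination model and gives a regret bound of $\tilde O(DS\sqrt{AT})+O(\epsilon T)$ for MDPs with $S$ states, $A$ actions and diameter $D$. The linear term is necessary even for bandits (Kapoor et al., 2019). Recent guarantees for robust Q-learning have a similar error floor, with a lower bound (Maity & Mitra, 2026).

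These lower bounds fit the corruption to the state and action being played. So does the "strong" adversary in the routing experiments of Anonymous (n.d.), which does more harm than the "weak" adversary that treats all actions alike. However, someone who falsifies travel times may learn a vehicle's position only after a lag. Old information is still useful in an MDP, because the past state constrains the present one. *How old can the adversary's information be before it stops causing linear regret?*

Formally, consider an MDP with states $\mathcal S$, actions $\mathcal A$ ($A\ge2$), pairs $Z=\mathcal S\times\mathcal A$, transitions $p$ and mean rewards $\mu\in[0,1]^Z$. The integer $D\geq1$ bounds the diameter: any state can be reached from any other in expected time at most $D$. At time $t$ the learner plays $z_t=(s_t,a_t)$, moves to $s_{t+1}\sim p(\cdot|z_t)$, and independently observes

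$$Y_t\sim(1-\epsilon)\,\mathcal N(\mu(z_t),1)+\epsilon\,Q_t,\qquad 0<\epsilon<1. \tag{1}$$

Let $\mathcal F_t$ contain everything up to the arrival at $s_t$, including the learner's internal state and past coins. The learner may toss new coins to choose $a_t$. The adversary knows $p$, $\mu$ and the algorithm, and it has **delay $\tau$** if $Q_t$ is $\mathcal F_{\max\{1,t-\tau\}}$-measurable. Otherwise $Q_t$ is arbitrary. With $g^*$ the optimal average reward, the pseudo-regret is

$$\mathsf{Reg}=Tg^*-\mathbb E\Big[\sum_{t=1}^T\mu(z_t)\Big].$$

Only rewards are corrupted. An adversary who could alter transitions would cause linear regret with no information at all, by sending the agent to a worthless state.

**Overview of results.** Our main result is that a delay equal to the diameter removes the linear term.

**Theorem 1 (Informal Theorem).** *There is an efficient algorithm, given only $S,A,D,T$, whose regret against every adversary with delay at least $D$ is $\tilde O\big(\mathrm{poly}(S,A,D)\,T^{2/3}/(1-\epsilon)\big)$.*

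The theorem covers noise rates above $1/2$ and assumes no mixing. Indeed, the adversary may still know a great deal. On a directed cycle of $D+1$ states with a shortcut that skips one state, delay $D$ leaves it at most two candidates for the current state. Earlier methods for cancelling an adversarial offset treat bandits (Krishnamurthy et al., 2018; Kirschner & Krause, 2021), where one coin toss compares any two actions.

Both the threshold and the exponent are sharp.

**Theorem 2 (Informal Theorem).** *For every $D$ there is a deterministic MDP of diameter $D$ in which delay $D-1$ forces regret $\Omega(\epsilon T)$. In the same MDP, an adversary who observes nothing forces regret $\tilde\Omega((\epsilon T)^{2/3})$.*

Finally we fix the MDP. Call a set of pairs *predictable* if the current state always determines at which of the times up to $\tau$ steps ahead the set will be visited. Let $\omega_\tau$ be the largest amount by which the agent can change the long-run frequency of a predictable set.

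**Theorem 3 (Informal Theorem).** *For known transitions and finite $\tau$, the minimax regret is $\Theta(\epsilon\,\omega_\tau T)$ if $\omega_\tau>0$. It is $\tilde\Theta(\sqrt T)$ if $\omega_\tau$ vanishes on every recurrent sub-MDP, and $\tilde\Theta(T^{2/3})$ otherwise. For $\tau\ge S-1$, the rate is $\sqrt T$ exactly when the MDP is unichain.*

**Techniques.** After clipping, the corruption is an additive offset that was fixed $\tau$ steps earlier. Randomizing over routes from a common state cancels the offset, but only between pairs that can be reached from that state in the same number of steps. These comparisons need not determine the rewards. We show that for $\tau\ge D$ they still determine the difference in average reward between any two policies. The reason is combinatorial: a labelling of a graph that can be predicted one diameter ahead is periodic. We prove a stable form of this fact, which does not depend on the smallest transition probability, and combine it with a linear program. Appendix A discusses related work and the ideas we borrow.

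## 2 WHAT A DELAYED ADVERSARY CAN PREDICT

In this section and the next, the available actions may depend on the state. Thus $Z\subseteq\mathcal S\times\mathcal A$, and we put $N=|Z|$. Let $\mathcal O$ be the polytope of stationary distributions on pairs, that is, probability vectors $\nu$ with $\sum_a\nu(s,a)=\sum_z\nu(z)p(s|z)$ for all $s$. For $u\in\mathbb R^Z$ define

$$g(u)=\max_{\nu\in\mathcal O}\langle\nu,u\rangle,\qquad \mathrm{osc}(u)=\max_{\nu,\nu'\in\mathcal O}\langle\nu-\nu',u\rangle,\qquad \mathrm{sp}(u)=\max u-\min u .$$

Let $w_{s,j}(z)$ be the largest probability, over all policies, of playing $z$ exactly $j$ steps after being at $s$. In particular $w_{s,0}(s,a)=1$. We measure unpredictability by

$$\|u\|_\tau=\sum_{j=0}^{\tau}\sum_{s}\ \min_{c\in\mathbb R}\ \sum_z w_{s,j}(z)\,|u(z)-c|. \tag{2}$$

A set $U\subseteq Z$ is *$\tau$-predictable* if $\|\mathbb 1_U\|_\tau=0$. Let $\omega_\tau$ be the maximum of $\mathrm{osc}(\mathbb 1_U)$ over such sets. Let $\kappa_\tau$ be the maximum of $\mathrm{osc}(\mathbb 1_U)/\|\mathbb 1_U\|_\tau$ over all other sets, or $0$ if there are none.

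We begin with graphs. A walk *reads* the sequence of labels of its vertices.

**Lemma 1.** *Let $G$ be a finite directed graph with vertex labels in $\{0,1\}$. Suppose every vertex has an outgoing edge and can reach every vertex using at most $\tau$ edges. If any two walks of $\tau$ edges from the same vertex read the same word, then so do any two infinite walks from the same vertex.*

*Proof.* The words read by infinite walks form a compact set that is closed under taking suffixes. Let $v=v_0v_1\cdots$ be its lexicographically least element, read from a vertex $x$. Suppose a walk $x=x_0,x_1,\dots$ reads $y\ne v$, and let $t$ be the first position where they differ. Then $t>\tau$ and $v_t<y_t$.

Go from $x_{t-\tau}$ to $x$ using $d\le\tau$ edges, and continue along the walk that reads $v$. The first $\tau+1$ letters of this walk must be $y_{t-\tau}\cdots y_t$. With $m=\tau-d$, this gives $y_{t-m}\cdots y_t=v_0\cdots v_m$. Therefore

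$$v_{t-m}\cdots v_{t-1}=v_0\cdots v_{m-1}\qquad\text{and}\qquad v_t<y_t=v_m .$$

The suffix of $v$ starting at $t-m$ is then smaller than $v$, a contradiction. So all infinite walks from $x$ read $v$. Any other vertex is reached from $x$ by some walk, say of $i$ edges, so all infinite walks from it read $v_iv_{i+1}\cdots$. □

Applied to two cycles sharing a vertex, Lemma 1 gives the theorem of Fine & Wilf (1965) for coprime periods. We now extend it to random transitions and approximate predictions.

**Theorem 4.** *For every $u\in\mathbb R^Z$ and every finite $\tau$,*

$$\mathrm{osc}(u)\le\omega_\tau\,\mathrm{sp}(u)+\kappa_\tau\|u\|_\tau. \tag{3}$$

*If the diameter is at most $D$, then $\kappa_D\le2D(D+1)$, and $\omega_\tau=0$ for all $\tau\ge\min\{D,S-1\}$.*

*Proof.* Let $u_\theta=\mathbb 1\{u>\theta\}$, so that $u=\min u+\int_{\min u}^{\max u}u_\theta\,d\theta$. The function $\mathrm{osc}$ is a seminorm that vanishes on constants, and $\mathrm{osc}(u_\theta)\le\omega_\tau+\kappa_\tau\|u_\theta\|_\tau$. The identity $|u(z)-c|=\int|u_\theta(z)-\mathbb 1\{c>\theta\}|\,d\theta$ gives $\int\|u_\theta\|_\tau\, d\theta\le\|u\|_\tau$. This proves (3).

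Now let $u$ be $\{0,1\}$-valued and put $\eta=\|u\|_\tau$. We show that $\mathrm{osc}(u)\le2\tau\eta$ in each of two cases:

- (i) $\tau=D$ and $\eta<1/(2D(D+1))$;
- (ii) $\tau\ge\min\{D,S-1\}$ and $\eta=0$.

This suffices, because $\mathrm{osc}(u)\le1$ always.

Let $\eta_{s,j}<1/2$ be the terms of (2), and choose minimizers $c_j(s)\in\{0,1\}$. Under any policy started at $s$, the value of $u$ after $j$ steps differs from $c_j(s)$ with probability at most $\eta_{s,j}$. In particular $u(s,a)=c_0(s)$ for every $a$.

Define a graph $G$ on $\mathcal S$ with labels $c_0$. It has an edge $s\to s'$ when $c_j(s')=c_{j+1}(s)$ for all $0\le j<\tau$. Every walk of $\tau$ edges from $s$ then reads $c_0(s)\cdots c_\tau(s)$. Playing $a$ at $s$ and continuing arbitrarily shows that

$$\eta_{s,j+1}\ \ge\sum_{s':\,c_j(s')\ne c_{j+1}(s)}p(s'|s,a)\,(1-\eta_{s',j}).$$

Summing over $j$, the transition from any pair fails to be an edge of $G$ with probability at most $2\eta<1$. So every vertex has an outgoing edge.

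Next, $G$ has diameter at most $\tau$. In case (i), by Markov's inequality, some policy goes from $s$ to $s'$ within $D$ steps with probability at least $1/(D+1)>2D\eta$. Some such trajectory therefore uses only edges of $G$. In case (ii), every possible transition is an edge, and a shortest path has at most $\min\{D,S-1\}$ edges.

Lemma 1 now applies. The graph has a closed walk of some length $1\le\ell\le\tau+1$, and the word read from its starting vertex has period $\ell$. The words of all other vertices are suffixes of this word. Hence every walk with $\ell$ vertices carries the same number $k$ of ones.

For $\nu\in\mathcal O$, run the stationary chain whose pairs have law $\nu$. Its first $\ell-1$ transitions are all edges, except with probability at most $\beta=2\tau\eta$. Thus

$$(1-\beta)\,k/\ell\ \le\ \langle\nu,u\rangle\ \le\ (1-\beta)\,k/\ell+\beta .$$

Neither bound depends on $\nu$, so $\mathrm{osc}(u)\le\beta$. □

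## 3 LEARNING IN MDPS

Assume $T\ge3$. Let $X_t$ be $Y_t$ clipped to $[-B,B]$, where $B=1+\sqrt{2\log T}$. For a standard Gaussian $\xi$, define

$$f(z)=(1-\epsilon)\,\mathbb E[\mathrm{clip}(\mu(z)+\xi)],\qquad b_t=\epsilon\int\mathrm{clip}\;dQ_t .$$

Then

$$\mathbb E[X_t\mid\mathcal F_t,a_t]=f(z_t)+b_t,\qquad 0\le f\le1-\epsilon,\qquad \Big\|\frac f{1-\epsilon}-\mu\Big\|_\infty\le\frac1T . \tag{4}$$

The last bound holds because $\mathbb E(|\xi|-x)_+\le e^{-x^2/2}$.

We use the optimality equation for communicating MDPs (Puterman, 1994; Jaksch et al., 2010). We have $g^*=g(\mu)$, and for each $r\in\mathbb R^Z$ there is an $h\in\mathbb R^{\mathcal S}$ with $\mathrm{sp}(h)\le D\,\mathrm{sp}(r)$ such that

$$\gamma_r(s,a):=g(r)+h(s)-r(s,a)-\sum_{s'}p(s'|s,a)h(s')\ \ge\ 0 .$$

Telescoping over any $k$ consecutive steps of any learner gives

$$\Big|\,k\,g(r)-\mathbb E\sum_t r(z_t)-\mathbb E\sum_t\gamma_r(z_t)\Big|\le D\,\mathrm{sp}(r). \tag{5}$$

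Figure 1 gives the estimation routine. To *steer* to a goal means to repeat attempts until one succeeds. Each attempt follows the policy that maximizes, in the estimated model $\hat p$, the probability of achieving the goal within $2D$ steps.

> **Input:** A lag $L\le D$ and a sample size $n$. Set $\alpha=\sqrt{2(N+\log(5NDT^2))/n}$.
>
> 1. While some pair has been played fewer than $n$ times, steer to playing such a pair. After the $n$-th play of $z$, freeze $\hat p(\cdot|z)$ at its empirical value. (Steering needs only frozen rows.)
> 2. For each state $s$ and each $j=0,\dots,L$, perform $n$ probes:
>    - Steer to $s$. Only then, draw a target pair uniformly from $Z$.
>    - Follow the policy that maximizes the $\hat p$-probability of playing the target exactly $j$ steps later.
>    - Record the pair $z^i$ actually played at that time and its clipped reward $X^i$.
>
>    Set $\hat q_{s,j}(z)=\frac1n\sum_i\mathbb 1\{z^i=z\}$ and $\hat m_{s,j}(z)=\frac1n\sum_i\mathbb 1\{z^i=z\}X^i$.
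> 3. By linear programming, find $\hat f\in[0,1]^Z$ and $\hat b_{s,j}\in[-B,B]$ such that, for all $s$ and $j$,
> $$\sum_z\big|\hat m_{s,j}(z)-\hat q_{s,j}(z)\,(\hat f(z)+\hat b_{s,j})\big|\le3B\alpha .$$
> Return $\hat p$ and $\hat f$, with $\hat f=0$ if there is no solution.

Figure 1: Reward estimation against a delayed adversary.

**Lemma 2.** *Suppose $L\le\tau$ and $\alpha\le1/(8D)$. Started at any stopping time, the routine takes $\zeta$ steps, where $\mathbb E\min\{\zeta,T\}\le29D^2Nn$. With probability at least $1-T^{-2}$,*

$$\max_z\|\hat p(\cdot|z)-p(\cdot|z)\|_1\le\alpha\qquad\text{and}\qquad\|\hat f-f\|_L\le24BD^2SN\alpha .$$

*Proof.* For the analysis, let the routine continue past time $T$. Consider adapted vectors $V_1,\dots,V_n$ of dimension at most $N$ with $\|V_i\|_1\le b$. Azuma's inequality and a union bound over sign vectors give

$$\Pr\Big[\Big\|\frac1n\sum_i\big(V_i-\mathbb E[V_i\mid\text{past}]\big)\Big\|_1>b\alpha\Big]\le2^Ne^{-n\alpha^2/2}\le\frac1{5NDT^2}. \tag{6}$$

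We apply (6) to each row of $\hat p$, each $\hat q_{s,j}$ and each $\hat m_{s,j}$. That is at most $5ND$ applications.

*Duration.* While all frozen rows are $\alpha$-accurate, the probability of an event determined by $k$ transitions from those rows differs by at most $k\alpha/2$ between $p$ and $\hat p$. By Markov's inequality, some policy achieves any steering goal within $2D$ steps with probability at least $1/2$. Each attempt therefore succeeds with conditional probability at least $1/2-2D\alpha\ge1/4$.

The routine needs $Nn+S(L+1)n$ successes, and each probe adds at most $D+1$ steps. So the expected time spent before any inaccurate row is frozen is at most $28D^2Nn$. Inaccurate rows add at most $T\cdot T^{-2}$.

*Accuracy.* Condition on Step 1, with $\hat p$ accurate. Fix $s,j$ and drop these subscripts. Let probe $i$ reach $s$ at time $t_i$. Given $\mathcal F_{t_i}$, the pair $z^i$ has a law $q$ that does not depend on $i$, and

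$$Nq(z)\ge w_{s,j}(z)-D\alpha. \tag{7}$$

Since $j\le\tau$, the offset $b_{t_i+j}$ is $\mathcal F_{t_i}$-measurable. This is the only use of the delay. By (4),

$$\mathbb E\big[\mathbb 1\{z^i=z\}X^i\mid\mathcal F_{t_i}\big]=q(z)\,(f(z)+b_{t_i+j}).$$

Let $\bar b$ be the average of the $n$ offsets. By (6), $\|\hat q-q\|_1\le\alpha$ and $\sum_z|\hat m(z)-q(z)(f(z)+\bar b)|\le B\alpha$. Hence $(f,\bar b)$ satisfies the constraint in Step 3.

Put $u=\hat f-f$ and $c=\bar b-\hat b$. Comparing the two feasible solutions gives $\sum_z\hat q(z)|u(z)-c|\le6B\alpha$. As $|u-c|\le3B$, we get $\sum_zq(z)|u(z)-c|\le9B\alpha$. Then (7) gives $\sum_zw_{s,j}(z)|u(z)-c|\le12BDN\alpha$. Finally, sum over the at most $2DS$ choices of $(s,j)$. □

The full algorithm runs Figure 1 once. For the remaining steps it follows the optimal finite-horizon policy of the MDP $(\hat p,\hat f)$. Its running time is polynomial in $S,A,D,T$.

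**Theorem 5.** *Take $L=D$ and $n=\lceil(D^2S\sqrt N\,T)^{2/3}\rceil$. Against every adversary with delay $\tau\ge D$,*

$$\mathsf{Reg}=O\Big(\frac{D^{10/3}S^2A^{4/3}}{1-\epsilon}\;T^{2/3}\log(SADT)\Big).$$

*Proof.* If $\alpha>1/(8D)$, the bound is at least of order $T$ and there is nothing to prove. Otherwise condition on the event in Lemma 2. Let $u=\hat f-f$, and let $k\le T$ steps remain.

Let $\hat V_i$ be the optimal $i$-step value in $(\hat p,\hat f)$. The steering argument shows that $\hat p$ has diameter at most $8D$, so $\mathrm{sp}(\hat V_i)\le8D$. Exchanging $p$ and $\hat p$ therefore changes a one-step expectation of $\hat V_i$ by at most $4D\alpha$.

It follows that the policy earns expected $\hat f$-reward at least $\hat V_k(s)-4D\alpha k$ from the current state $s$. Averaging the recursion for $\hat V_i$ over a $\nu\in\mathcal O$ that attains $g(\hat f)$ gives $\hat V_k(s)\ge kg(\hat f)-4D\alpha k-8D$.

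By (5), the expected sum of $u(z_t)$ over these steps is at most $kg(u)+2D$. Also $g(\hat f)-g(u)\ge g(f)-\mathrm{osc}(u)$. With (4), the regret of the last $k$ steps is at most

$$\frac{T\,\mathrm{osc}(u)+8D\alpha T+10D}{1-\epsilon}+2. \tag{8}$$

Theorem 4 and Lemma 2 give $\mathrm{osc}(u)\le96BD^4SN\alpha$. Estimation costs at most $29D^2Nn$, and the failure event costs at most $1$. Substituting $n$ proves the claim. □

## 4 LOWER BOUNDS

Let $R_T(p,\tau)$ be the minimax regret over all $\mu$ and all adversaries with delay $\tau$, for a learner who knows $p,\tau,\epsilon,T$.

Call $E\subseteq Z$ *recurrent* if it is the support of some $\nu\in\mathcal O$. Restricting play to $E$ gives a sub-MDP, which is a disjoint union of communicating components. Its stationary distributions are the elements of $\mathcal O$ supported in $E$. Write $\omega_\tau(E)$ for the quantity of Section 2 computed in this sub-MDP. The set $Z$ is itself recurrent, as the uniformly random policy shows.

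Let $\phi_x$ and $\psi$ be the densities of $\mathcal N(x,1)$ and $\mathcal N(0,4)$. By the mean value theorem there is an absolute constant $C_0\ge2$ with

$$|\phi_x-\phi_{x'}|\le C_0|x-x'|\,\psi\qquad\text{for all }x,x'\in[0,1]. \tag{9}$$

**Lemma 3.** *For every finite $\tau$, $R_T(p,\tau)\ge\epsilon\,\omega_\tau(Z)\,T/(2C_0)$. If $\omega=\omega_\tau(E)>0$ for some recurrent $E$, then for large $T$,*

$$R_T(p,\tau)=\Omega\big(\omega^{5/3}\epsilon^{1/3}(\tau+1)^{-1/3}\,T^{2/3}\big).$$

*Proof.* Let $U\subseteq E$ attain $\omega=\omega_\tau(E)$. Set $u=\mathbb 1_U-\theta$ on $E$ and $u=0$ elsewhere. Choose $\theta\in[0,1]$ so that the stationary averages of $u$ within $E$ range over $[-\omega/2,\omega/2]$. For $\Delta\le\epsilon/C_0$ and $\lambda\in\{-\Delta,0,\Delta\}$, take the means

$$\mu^\lambda=\tfrac12\mathbb 1_E+\lambda u.$$

Let $t'=\max\{1,t-\tau\}$. By predictability there is a forecast $c_t\in[-1,1]$, depending only on $t$ and $s_{t'}$, that equals $u(z_t)$ whenever $z_{t'},\dots,z_t\in E$. The adversary chooses

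$$Q_t=\psi+\tfrac{1-\epsilon}{\epsilon}\big(\phi_{1/2}-\phi_{1/2+\lambda c_t}\big),$$

which is a density by (9).

If $z_{t'},\dots,z_t\in E$, then $Y_t$ has density $(1-\epsilon)\phi_{1/2}+\epsilon\psi$ for every $\lambda$. Otherwise its density is within $2C_0\Delta\psi$ of the density for $\lambda=0$, and the latter is at least $\epsilon\psi$. Let $K$ count the steps played outside $E$, and let $P^\lambda$ be the law of the observed history. The chain rule and $\mathrm{KL}\le\chi^2$ give

$$\mathrm{KL}(P^\lambda\|P^0)\le4C_0^2\Delta^2(\tau+1)\,\mathbb E^\lambda[K]/\epsilon. \tag{10}$$

Let $H=\sum_tu(z_t)\in[-T,T]$. For $\lambda=\pm\Delta$ we have $g(\mu^\lambda)\ge(1+\Delta\omega)/2$, so

$$\mathsf{Reg}^\lambda\ge\Delta\omega T/2+\mathbb E^\lambda[K]/2-\lambda\,\mathbb E^\lambda[H]. \tag{11}$$

If $E=Z$, then $K=0$ and $P^\Delta=P^{-\Delta}$. Averaging (11) over the two signs with $\Delta=\epsilon/C_0$ proves the first claim.

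In general take $\Delta^3=\epsilon\omega^2/(512C_0^2(\tau+1)T)$. If $\mathbb E^\lambda[K]\ge4\Delta T$ for either sign, then (11) is at least $\Delta T$. Otherwise (10) and Pinsker's inequality put both $P^{\pm\Delta}$ within total variation $\omega/8$ of $P^0$. Then $|\mathbb E^\lambda H-\mathbb E^0H|\le\omega T/4$, and the average of (11) is at least $\Delta\omega T/4$. □

The *shift register* $p_D$ has states $\{0,1\}^D$ and actions $\{0,1\}$. An action deletes the first bit of the state and is appended as the last bit. The diameter is $D$.

**Theorem 6.** *If $\tau\le D-1$, then $R_T(p_D,\tau)\ge\epsilon T/(2C_0)$. For every $\tau\le\infty$, and $T$ large in terms of $\epsilon$ alone,*

$$R_T(p_D,\tau)=\Omega\big((\epsilon T)^{2/3}/\log T\big).$$

*Proof.* Let $x_t$ be the first bit of $s_t$. The set of pairs with first bit $1$ is $(D-1)$-predictable, and its frequency can be $0$ or $1$. So the first claim follows from Lemma 3.

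For the second claim we hide the multi-scale random walk of Dekel et al. (2014) in the contamination. Call step $t$ a *switch* if $x_{t+1}\ne x_t$, which is a property of $z_t$. Let $K$ count the switches. For $\chi\in\{0,1\}$ put $e_t=\mathbb 1\{x_t=x_{t+1}=\chi\}$ and $e_0=0$. Instance $\chi$ has mean reward $0$ at switches and $1/2+\Delta e_t$ otherwise. Its regret is

$$\mathbb E_\chi\Big[K/2+\Delta\sum_t(1-e_t)\Big].$$

Set $m=\lfloor\log_2T\rfloor+1$, $\varsigma=\epsilon/(4C_0m)$ and $\Delta=(\epsilon^2/(192C_0^2T))^{1/3}/m$. Assume $\Delta T\ge1$. Let $\rho(t)$ be $t$ with its lowest binary one set to zero. Define $W_0=0$ and $W_t=W_{\rho(t)}+\xi_t$, with independent $\xi_t\sim\mathcal N(0,\varsigma^2)$. Each $W_t$ has variance at most $m\varsigma^2$, so $\max_t|W_t|\le\epsilon/C_0$ except with probability $2Te^{-8m}\le1/T$.

Let $\delta=(\phi_{1/2+\Delta}-\phi_{1/2})/\Delta$. Before play starts, the adversary sets $Q_t=\psi+\frac{1-\epsilon}\epsilon W_t\delta$ if $|W_t|\le\epsilon/C_0$, and $Q_t=\psi$ otherwise. Put $G_t=W_t+\Delta e_t$. In the first case $Y_t$ has density

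$$(1-\epsilon)\phi_{y}+\epsilon\psi+(1-\epsilon)G_t\delta,$$

where $y=0$ at a switch and $y=1/2$ otherwise. This depends only on $z_t$ and $G_t$. At a cost of at most $1$ in regret, we may therefore assume that the learner observes $G_t$ and simulates $Y_t$.

Given the past and $z_t$, the variable $G_t$ is Gaussian with mean $G_{\rho(t)}+\Delta(e_t-e_{\rho(t)})$ and variance $\varsigma^2$. The means in the two instances differ by at most $2\Delta$. They agree unless $\rho(t)=0$ or the interval $[\rho(t),t]$ contains a switch. There are $m$ times with $\rho(t)=0$. The intervals $(\rho(t),t]$ are distinct and dyadic, so each switch lies in at most $2m$ of the closed intervals. Hence

$$\mathrm{KL}(P_0\|P_1)\le2m\,(1+2\,\mathbb E_0K)\,\Delta^2/\varsigma^2 .$$

If $\mathbb E_0K\ge\Delta T$, instance $0$ has regret at least $\Delta T/2$. Otherwise the divergence is at most $1/2$, and so is the total variation distance. Then $\mathbb E_0e_t+\mathbb E_1e_t\le3/2$ for each $t$, and one instance has regret at least $\Delta T/4$. By averaging, some fixed sequence $Q_1,\dots,Q_T$ forces regret at least $\Delta T/4-1$. □

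## 5 THE REGRET OF A FIXED MDP

**Theorem 7.** *Fix a communicating $p$, a finite delay $\tau$ and $\epsilon\in(0,1)$. Below, $c$ and $C$ are absolute positive constants, while $O$ and $\Omega$ may depend on $p,\tau,\epsilon$.*

*(a) If $\omega_\tau(Z)>0$, then $c\,\epsilon\,\omega_\tau(Z)T\le R_T(p,\tau)\le C\epsilon\,\omega_\tau(Z)T+O(T^{2/3}\log T)$.*

*(b) If $\omega_\tau(Z)=0$ but $\omega_\tau(E)>0$ for some recurrent $E$, then $\Omega(T^{2/3})\le R_T(p,\tau)\le O(T^{2/3}\log T)$.*

*(c) If $\omega_\tau(E)=0$ for every recurrent $E$, then $\Omega(\sqrt T)\le R_T(p,\tau)\le O(\sqrt T\log T)$.*

*Proof.* Lemma 3 gives the lower bounds in (a) and (b). For (c), let the means depend only on the action and take $Q_t=\psi$. This problem can be simulated from an ordinary Gaussian bandit, whose minimax regret is $\Omega(\sqrt T)$ (Lattimore & Szepesvári, 2020, Theorem 15.2).

*Upper bounds in (a) and (b).* Run the algorithm of Section 3 with $L=\min\{\tau,D\}$ and $n=\lceil T^{2/3}\rceil$. Theorem 4 gives $\omega_L=\omega_\tau$. Add the constraint $\hat f\le1-\epsilon$ to Step 3. If $\epsilon\le1/4$, also add

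$$|\hat f(z)/(1-\epsilon)-M(z)|\le C_1(\epsilon+\alpha)+1/T,$$

where $M(z)$ is the median of the first $n$ observations at $z$. The absolute constant $C_1$ is chosen so that $x=C_1(\epsilon+\alpha)$ satisfies $(1-\epsilon)\Phi(x)\ge1/2+\alpha$ whenever $\epsilon\le1/4$ and $\alpha\le1/8$. Here $\Phi$ is the standard normal distribution function.

Each observation at $z$ is then below $\mu(z)+x$ with conditional probability at least $1/2+\alpha$, and likewise above $\mu(z)-x$. By Azuma's inequality and (4), $f$ satisfies the new constraints except with probability $O(T^{-2})$. In both ranges of $\epsilon$ we obtain $\mathrm{sp}(\hat f-f)\le C(1-\epsilon)(\epsilon+\alpha)$. Now combine (3), Lemma 2 and (8).

*Upper bound in (c).* If a recurrent $E$ has several components, any one of them is predictable and has frequency ranging from $0$ to $1$. Then $\omega_\tau(E)=1$. So in case (c) every recurrent $E$ is communicating. Let $D_E\ge1$ be an integer bound on its diameter.

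Let $\mathcal V_1$ be the vertex set of $\mathcal O$. In phase $k=1,2,\dots$, let $E_k$ be the union of the supports of the elements of $\mathcal V_k$. This set is recurrent, being the support of their average. Walk to a state of $E_k$, which takes expected time at most $D$. Then run Figure 1 inside $E_k$, with $L=\min\{\tau,D_{E_k}\}$ and $n=\lceil C_p4^k\log^2T\rceil$.

There are finitely many recurrent sets. So for a large enough constant $C_p$, Theorem 4 and Lemma 2 give

$$|\langle\nu-\nu',\hat f-f\rangle|\le2^{-k}\qquad\text{for all }\nu,\nu'\in\mathcal V_k,$$

except with probability $T^{-2}$. Let $\mathcal V_{k+1}$ keep those $\nu\in\mathcal V_k$ for which $\langle\nu,\hat f\rangle$ is within $2^{-k}$ of the best.

As long as no phase fails, a maximizer of $\langle\nu,f\rangle$ survives, and every $\nu\in\mathcal V_{k+1}$ satisfies

$$\langle\nu,\gamma_f\rangle=g(f)-\langle\nu,f\rangle\le2^{1-k}.$$

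The positive coordinates of the vertices are bounded below, and $0\le\gamma_f\le D+1$. Hence $\gamma_f=O(2^{-k})$ on $E_k$. Phase $k$ therefore adds $O(1+2^{-k}\min\{T,4^k\log^2T\})$ to $\mathbb E\sum_t\gamma_f(z_t)$.

Phase $k$ lasts at least $4^k$ steps, so there are $O(\log T)$ phases and failures contribute $O(1)$. The total is $O(\sqrt T\log T)$, and (4) and (5) turn it into the regret bound. □

Recall that an MDP is *unichain* if every deterministic stationary policy has a single recurrent class.

**Corollary 1.** *For finite $\tau\ge S-1$, the minimax regret is $\tilde\Theta(\sqrt T)$ if the MDP is unichain and $\tilde\Theta(T^{2/3})$ otherwise.*

*Proof.* By Theorem 4, $\omega_\tau(E)=0$ for every communicating $E$, including $Z$. We saw that $\omega_\tau(E)=1$ when $E$ has several components. Such an $E$ exists exactly when some deterministic policy has two recurrent classes. □

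A single MDP can pass through all three rates. Take stock levels $0,\dots,m$ with $m\ge2$. Positive stock falls by one per step, and at level $0$ the agent chooses the next level freely.

- For $\tau=0$, level $0$ is predictable, so the regret is linear.
- For $1\le\tau<m$, we have $\omega_\tau(Z)=0$, because every pair is reachable one step after level $0$. However, level $1$ is predictable in the sub-MDP that only restocks to $0$ or $m$. The rate is $T^{2/3}$.
- For $\tau\ge m=S-1$, the rate is $\sqrt T$, since the MDP is unichain.

In particular, the delay required in Corollary 1 cannot be reduced.

## 6 CONCLUSIONS

Contaminated rewards force linear regret only if the adversary's information is less than one diameter old. Several questions remain open. We have not optimized the powers of $S$, $A$ and $D$ in Theorem 5, and logarithmic gaps remain in Theorem 7. The $\sqrt T$ algorithm uses the transitions and enumerates the vertices of $\mathcal O$, so an efficient version for unknown transitions would be of interest. Finally, our upper bounds use the fact that the noise rate in (1) is the same at every step. We do not know the threshold when the delayed adversary may also vary this rate.

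## REFERENCES

J. E. Aguilar Escamilla, H. Hong, J. Li, H. Zhao, X. Zhang, S. Hong, and H. Wang. When can you poison rewards? A tight characterization of reward poisoning in linear MDPs. *arXiv:2604.10062*, 2026.

Yu. A. Alpin, A. E. Guterman, and E. R. Shafeev. An upper bound for the chainable index. *Journal of Mathematical Sciences*, 2023.

Anonymous. Online learning under adversarial corruptions. Manuscript under double-blind review, n.d.

G. Bartók, D. Foster, D. Pál, A. Rakhlin, and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

Y. Chen, S. Du, and K. Jamieson. Improved corruption robust algorithms for episodic reinforcement learning. In *ICML*, 2021.

O. Dekel, J. Ding, T. Koren, and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. In *STOC*, 2014.

B. K. Dey, S. Jaggi, M. Langberg, and A. Sarwate. Coding against delayed adversaries. In *ISIT*, 2010.

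J.-P. Duval. Factorizing words over an ordered alphabet. *Journal of Algorithms*, 1983.

N. J. Fine and H. S. Wilf. Uniqueness theorems for periodic functions. *Proceedings of the AMS*, 1965.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *JMLR*, 2010.

S. Kapoor, K. K. Patel, and P. Kar. Corruption-tolerant bandit learning. *Machine Learning*, 2019.

M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

J. Kirschner and A. Krause. Bias-robust Bayesian optimization via dueling bandits. In *ICML*, 2021.

J. Kirschner, T. Lattimore, and A. Krause. Linear partial monitoring for sequential decision-making: algorithms, regret bounds and applications. *arXiv:2302.03683*, 2023.

A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. In *ICML*, 2018.

T. Lancewicki, A. Rosenberg, and Y. Mansour. Learning adversarial Markov decision processes with delayed feedback. In *AAAI*, 2022.

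T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

T. Lykouris, M. Simchowitz, A. Slivkins, and W. Sun. Corruption-robust exploration in episodic reinforcement learning. *arXiv:1911.08689*, 2019.

S. Maity and A. Mitra. Corruption-tolerant asynchronous Q-learning with near-optimal rates. In *ICML*, 2026.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

## A RELATED WORK

**Corrupted rewards.** The observation model (1) and the use of medians in Theorem 7(a) follow Anonymous (n.d.) and Kapoor et al. (2019). Maity & Mitra (2026) treat discounted MDPs with heavy-tailed rewards. Their guarantee holds against an adversary who sees the current pair, and their error does not vanish with more data. Theorem 6 shows that a much less informed adversary can still force such an error, and Theorem 5 shows where this ends.

With a total corruption budget, the regret bounds of Lykouris et al. (2019) and Chen et al. (2021) grow at least linearly in the budget. They give no sublinear guarantee at a constant noise rate. Chen et al. (2021) do distinguish whether the adversary sees the current choice. Aguilar Escamilla et al. (2026) characterize the linear MDPs that can be poisoned at sublinear cost.

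**Offsets and delays.** Cancelling an action-independent offset by randomization is taken from work on semiparametric bandits (Krishnamurthy et al., 2018; Kirschner & Krause, 2021). After clipping, the one-state case of our problem follows from their results. Delayed adversaries appear in coding theory (Dey et al., 2010). Work on delayed feedback in MDPs, such as Lancewicki et al. (2022), delays the learner's information instead.

**Proof ideas.** The three rates in Theorem 7 parallel the classification of partial monitoring games by global and local observability (Bartók et al., 2014; Kirschner et al., 2023). Those games have no state. The steering procedure follows Kearns & Singh (2002). The random walk in Theorem 6 and its divergence calculation are from Dekel et al. (2014).

Arguing from a lexicographically least word is standard in the theory of Lyndon words (Duval, 1983). The bound $S-1$ in Theorem 4 is close to the bound of Alpin et al. (2023) on the chainable index of a nonnegative matrix. We know of no earlier bound in terms of the diameter, or of a stable version for random transitions.
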